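# On the Realized Joint Laplace Transform of Volatilities at Large Arguments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the empirical joint Laplace transform of the volatilities of $d$ semimartingales, observed with mesh $\Delta_n$ on a fixed interval. The existing central limit theorem covers bounded arguments, and its estimator loses all relative accuracy at arguments of order $\log(1/\Delta_n)$. We propose an estimator built from products of cosines, which has the efficient variance. It satisfies a self-normalized functional central limit theorem, uniformly over arguments up to $\Delta_n^{-1/4}$ divided by a logarithmic factor. For $d\ge2$ we characterize the admissible weights exactly. When the volatilities are continuous and nondegenerate, the studentized estimator is asymptotically normal along a ray for all diverging arguments of order $o(\Delta_n^{-1/4})$. A lower bound shows that this last range and the rate of the relative error are optimal.

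## 1. Introduction

Volatility is latent, but high-frequency prices reveal many of its features over a fixed period. One such feature is its Laplace transform, which determines how much time the volatility spends at each level. Todorov and Tauchen (2012) estimated it by averaging cosines of returns, and Li, Todorov and Tauchen (2016) inverted this estimator. Feng, Jiang, Liu and Meng (2025) treated two assets by pairing returns from adjacent intervals. Their main result, Theorem 2, is a stable central limit theorem that is uniform over compact sets of arguments. Christensen, Liu, Liu and Potiron (2026) study the dependence between volatilities through a copula instead.

For a fixed argument, the transform is a smooth integrated volatility functional. Jacod and Rosenbaum (2013) estimate such functionals efficiently; see Clément, Delattre and Gloter (2013) and Renault, Sarisoy and Werker (2017) for the efficiency bound. Later developments include Li, Liu and Xiu (2019), Li and Liu (2021), and Figueroa-López, Pang and Wu (2024). In these limit theorems the test function does not change with the sampling frequency.

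Let $V_t\in\mathbb R_+^d$ be the vector of spot variances. The empirical joint Laplace transform is
$$L(u)=\int_0^Te^{-u\cdot V_t}\,dt,\qquad u\in\mathbb R_+^d .$$
Large arguments describe the joint lower tail of the volatilities. Since $L$ typically decays exponentially, dependence measures such as $TL(u_1,u_2)/\{L(u_1,0)L(0,u_2)\}$ require a small *relative* error. The issue arises even at moderate arguments. In the simulation design of Feng et al., with $u=(3.5,3.75)$ and the volatility factors at their means, the integrand is about $10^{-7}$. The reported standard deviation is about $0.017$.

For continuous volatility and jump activity below $1/2$, the uniform spot volatility bound of Li, Todorov and Tauchen (2013) gives a plug-in estimator with relative error $O_P(|u|\Delta_n^{1/4-\iota})$, for any $\iota>0$, whenever this bound is small. It gives no limit law. We know of no earlier distribution theory for diverging arguments.

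This paper has three main results.

* Theorem 1 gives the conclusion of Feng et al. with the efficient variance, in any dimension and under weaker assumptions. Under standard local bounds, it extends the convergence to a self-normalized uniform metric on a range of almost $\Delta_n^{-1/4}$. The volatility may be degenerate and may have jumps of infinite variation.
* Theorem 2 gives a feasible normal limit for $|u_n|=o(\Delta_n^{-1/4})$, with relative error of order $|u_n|^2\sqrt{\Delta_n}$.
* Theorem 3 shows that no estimator has a better rate, and that no estimator is consistent in ratio beyond that range.

Section 2 describes the model and the estimator. Section 3 contains the functional limit theorem, and Section 4 treats diverging arguments. Section 5 concludes, and the Appendix contains the proofs.

## 2. Setup

On a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$, consider the $d$-dimensional process
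$$X_t=X_0+\int_0^t\beta_s\,ds+M_t+\sum_{s\le t}\xi_s .$$
Here $\xi_s=X_s-X_{s-}$, and $M$ is a continuous local martingale with $d\langle M^a,M^b\rangle_t=c_t^{ab}dt$. We put $V=(c^{11},\dots,c^{dd})$.

**Assumption 1.** *The drift $\beta$ is locally bounded, $\sum_{s\le T}|\xi_s|^p<\infty$ almost surely for some $p\in(0,1)$, and $V$ is an Itô semimartingale.*

Assumptions 1 and 2 of Feng et al. imply this condition. The correlations between prices may be random and need no regularity.

Let $(\tilde\beta_t,\tilde c_t,F_t)$ be the differential characteristics of $V$ for the truncation $z1_{\{|z|\le1\}}$, and let $V^c$ be its continuous martingale part. Define $\Gamma$ and the leverage matrix $\ell$ by
$$\Gamma_t=1+|\tilde\beta_t|+|\tilde c_t|+\int(|z|^2\wedge1)F_t(dz),\qquad d\langle M^a,V^{c,b}\rangle_t=\ell_t^{ab}dt .$$

**Assumption 2.** *The process $\Gamma$ is locally bounded, and the compensator of $\sum_{s\le t}(|\xi_s|^p\wedge1)$ has a locally bounded density. There are stopping times $\tau_m\uparrow\infty$ and constants $K_m$ such that*
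$$\mathbb E\big[|\ell_t-\ell_s|^21_{\{t<\tau_m\}}\big]\le K_m(t-s)^{1/2},\qquad s\le t\le T .$$

Assumption 2 is used only for unbounded arguments. It asks for local bounds where Feng et al. ask for moment bounds. Their mean-square continuity conditions have exponent $1$ in place of $1/2$.

We now define the estimator. The process $X$ is observed at the times $i\Delta_n$, and $\Delta_i^nX=X_{i\Delta_n}-X_{(i-1)\Delta_n}$. Put $\lambda_n=\log(1/\Delta_n)$ and choose integers $k_n$ with
$$\Delta_n^{-1/2}\lambda_n^{-4}\le k_n=o(\Delta_n^{-1/2}).\tag{1}$$
A *group* consists of $d$ consecutive returns, and a *block* consists of $k_n$ consecutive groups. Block $j$ covers $(t_j,t_{j+1}]$, where $t_j=jh_n$ and $h_n=dk_n\Delta_n$. Sums over $j$ run over the blocks in $[0,T_n]$, where $T_n=h_n\lfloor T/h_n\rfloor$.

For $1\le l\le d$, let $x^a_{i,l}$ be $\Delta_n^{-1/2}\Delta^n_{(i-1)d+l}X^a$ clipped to $[-\lambda_n,\lambda_n]$. Reading the index $l$ modulo $d$, set
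$$f(w,x_i)=\frac1d\sum_{m=1}^d\prod_{a=1}^d\cos\big(\sqrt{2w_a}\,x^a_{i,a+m}\big).$$
The estimator is
$$\hat L_n(u)=h_n\sum_jP_j(u),\qquad P_j(u)=\prod_{i\in\text{block }j}f(u/k_n,x_i).$$
The cosine comes from Todorov and Tauchen (2012), and the use of different intervals for different assets comes from Feng et al. The change is that we divide the argument by $k_n$ and multiply within each block.

## 3. Asymptotic results

To see why the estimator works, let $X$ be a Brownian motion with covariance $c$ and ignore the clipping. Then $\mathbb Ef(w,x_i)=e^{-w\cdot V}$, so $\mathbb EP_j(u)=e^{-u\cdot V}$ for every $u$. The relative variance of $P_j(u)$ is $O(|u|^2/k_n)$ for $|u|^2\le k_n$. Exactly unbiased block statistics were used for powers of volatility by Mykland and Zhang (2009).

Let $\Phi$ be defined on an extension of the probability space and be, given $\mathcal F$, a continuous centered Gaussian process with covariance
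$$\Sigma(u,u')=2\int_0^Te^{-(u+u')\cdot V_t}\sum_{a,b}u_au'_b(c_t^{ab})^2\,dt .$$
Let $\hat c_j^{ab}$ be the average of $x^a_{i,l}x^b_{i,l}$ over block $j$, and put
$$\hat\Sigma_n(u,u')=2h_n\sum_jP_j(u)P_j(u')\sum_{a,b}u_au'_b(\hat c_j^{ab})^2 .$$
Finally, define
$$Z_n(u)=\frac{\hat L_n(u)-L(u)}{\sqrt{\Delta_n}},\qquad L^*(u)=\sup_{t\le T}e^{-u\cdot V_t},\qquad \sigma(u)=L^*(u)+|u|\sqrt{L(2u)} .$$
When the variances stay away from zero, the second term of $\sigma(u)$ is comparable to $\Sigma(u,u)^{1/2}$, and $\sigma(u)$ is exponentially small in $|u|$. Stable convergence in law is denoted by $\xrightarrow{\mathcal S}$.

**Theorem 1.** *Take $k_n=\lceil\Delta_n^{-1/2}\lambda_n^{-4}\rceil$ and $r_n=\Delta_n^{-1/4}\lambda_n^{-8}$.*

*(i) Under Assumption 1, $Z_n\xrightarrow{\mathcal S}\Phi$ in $\mathcal C(\mathbb R_+^d)$ with the local uniform topology, and $\hat\Sigma_n(u,u')\to\Sigma(u,u')$ in probability.*

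*(ii) Under Assumptions 1 and 2,*
$$\sup_{|u|\le r_n}\frac{|Z_n(u)|}{\sigma(u)\sqrt{\log(2+|u|)}}=O_P(1).\tag{2}$$
*If $q:\mathbb R_+\to(0,\infty)$ is continuous and*
$$q(\rho)/\sqrt{\log\rho}\to\infty\quad\text{as }\rho\to\infty,\tag{3}$$
*then, for the supremum norm over all of $\mathbb R_+^d$,*
$$\frac{Z_n(u)1_{\{|u|\le r_n\}}}{\sigma(u)\,q(|u|)}\ \xrightarrow{\mathcal S}\ \frac{\Phi(u)}{\sigma(u)\,q(|u|)}.\tag{4}$$

*(iii) If $d\ge2$, there is a model with smooth deterministic volatilities in which (4) fails for every positive continuous $q$ that violates (3).*

Parts (ii) and (iii) are an analogue of the Chibisov–O'Reilly theorem for empirical processes (O'Reilly, 1974), with a random normalization.

**Remark 1.** For $d=2$, the asymptotic variance in Theorem 2 of Feng et al. is
$$\int_0^Te^{-2u\cdot V_t}\big\{\cosh(2u\cdot V_t)+2\cosh(2\sqrt{u_1u_2}\,c_t^{12})-3\big\}dt .$$
Since $\cosh x\ge1+x^2/2$, this is at least $\Sigma(u,u)$, which is the efficient variance of Jacod and Rosenbaum (2013). For positive volatilities their variance tends to $T/2$ as $|u|\to\infty$. With constant volatilities and independent assets, their estimator therefore ceases to be consistent in ratio once $u\cdot V\ge\lambda_n/2$.

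**Remark 2.** The estimator of Jacod and Rosenbaum does not reach the range of Theorem 1. Let $X$ be a standard Brownian motion. With window $k$, that estimator averages $e^{-u\hat c}(1-u^2\hat c^2/k)$, where $k\hat c\sim\chi_k^2$. For $1\ll u\ll\sqrt k$, the mean of this quantity is
$$\Big(1+\frac{2u}k\Big)^{-k/2}\Big\{1-\frac{u^2(1+2/k)}{k(1+2u/k)^2}\Big\}=e^{-u}\Big\{1-\frac{u^4}{2k^2}(1+o(1))\Big\}.$$
Their window satisfies $k^2\Delta_n\to0$ and $k^3\Delta_n\to\infty$. Already at $u=\Delta_n^{-1/6}$, the bias dominates the standard error, which has order $ue^{-u}\sqrt{\Delta_n}$.

The term $L^*$ in $\sigma$ allows for very short downward spikes of the volatility. It can be dropped when downward jumps have finite activity. Put
$$\sigma_0(u)=(1+|u|)\sqrt{L(2u)},\qquad \hat\sigma_n(u)=(1+|u|)\Big(h_n\sum_jP_j(u)^2\Big)^{1/2}.$$

**Corollary 1.** *In Theorem 1(ii), suppose also that the downward jumps of each $V^a$ have locally bounded intensity. Then (2) and (4) hold with $\hat\sigma_n$ in place of $\sigma$ on the left, and with $\sigma_0$ in place of $\sigma$ in the limit. Moreover,*
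$$\sup_{|u|\le r_n}\frac{|\hat L_n(u)/L(u)-1|}{(2+|u|)^2\log^{3/2}(2+|u|)}=O_P(\sqrt{\Delta_n}).$$
*In particular, $\hat L_n/L\to1$ in probability, uniformly on $|u|\le r_n$.*

## 4. Joint infill and large-argument asymptotics

Fix a unit vector $\theta\in\mathbb R_+^d$ and let $u_n=\rho_n\theta$ with $\rho_n\to\infty$. The transform is then governed by a shrinking neighborhood of the time at which $\theta\cdot V$ is smallest. This time is not a stopping time, so the usual martingale limit theorems do not apply directly. We use one more condition.

**Assumption 3.** *The processes $c$, $\tilde c$ and $\ell$ have continuous paths. Also $V_t^a>0$ and $\theta^\top\tilde c_t\theta>0$ for all $a$ and $t$.*

This allows price jumps and leverage. It holds in Examples 1–3 of Feng et al.

**Theorem 2.** *Let Assumptions 1–3 and (1) hold, and let $\rho_n\to\infty$ with $\rho_n^2/k_n\to0$. Then*
$$\frac{\hat L_n(u_n)-L(u_n)}{\sqrt{\Delta_n\hat\Sigma_n(u_n,u_n)}}\xrightarrow{\mathcal S}N(0,1),\qquad \frac{\hat L_n(u_n)}{L(u_n)}-1=O_P(\rho_n^2\sqrt{\Delta_n}),$$
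*where the normal limit is independent of $\mathcal F$.*

An admissible $k_n$ exists exactly when $\rho_n=o(\Delta_n^{-1/4})$. The next result shows that this restriction is intrinsic.

**Theorem 3.** *Let $V^a=\exp(B^a)$ and $X^a=\int\sqrt{V^a}\,dW^a$, where $B$ and $W$ are independent standard $d$-dimensional Brownian motions. For every $\theta$ and every $\rho_n\to\infty$, there is $\epsilon>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde L}\ \mathbb P\Big(\Big|\frac{\tilde L}{L(u_n)}-1\Big|\ge\epsilon\min\{1,\rho_n^2\sqrt{\Delta_n}\}\Big)\ge\frac14 .$$
*The infimum is over all estimators, including those that use knowledge of the model.*

This model satisfies Assumptions 1–3. In it, consistency in ratio is possible if and only if $\rho_n=o(\Delta_n^{-1/4})$. Whenever it is possible, Theorem 2 provides confidence intervals whose length has the optimal order.

## 5. Conclusion

Products of cosines extend inference on the joint Laplace transform from bounded arguments to the largest possible order, while keeping the efficient variance. The logarithmic powers in Theorem 1 were chosen for the proofs and are not meant as finite-sample tuning rules. We have not determined their best values. We have also not proved Theorem 2 for degenerate or discontinuous volatility, or studied a growing time span.

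## 6. Appendix: proofs

Constants $C$ never depend on $n$ or $u$. We drop the subscript $n$ from $\Delta,\lambda,k,h$, and write $\|\cdot\|_\kappa$ for the norm of $L^\kappa([0,T],dt)$.

**Localization.** Choose a stopping time $\tau$ and $K\ge1$ such that $|\beta|+|V|\le K$ on $[0,\tau)$ and $\int_0^\tau\Gamma_tdt\le K$. When Assumption 2 or 3 is in force, we arrange that its local bounds hold up to $\tau$ as well. All processes are stopped at $T\wedge\tau$, with zero coefficients afterwards.

The probability of $\Omega_0=\{\tau>T\}$ can be made arbitrarily close to one, so it suffices to work on $\Omega_0$. Moment bounds refer to the stopped processes, and pathwise statements are meant on $\Omega_0$. Note that $|\ell|^2\le C\Gamma$.

*Case (a)* means that Assumption 1 holds and $u$ lies in a fixed compact set. *Case (b)* means that Assumptions 1 and 2 hold.

**Notation.** For $t\le T_n$ in a sampling interval $(t',t'+\Delta]$, put $y_t=\Delta^{-1/2}(M_t-M_{t'})$. Put $y_t=0$ after $T_n$, and define
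$$S_t^{n,a}=2\int_0^ty_s^a\,dM_s^a,\qquad G_n(u)=-\int_0^Te^{-u\cdot V_{t-}}\,u\cdot dS_t^n .$$

* On the $l$-th interval of group $i$, $y_{i,l}$ is the final value of $y$, $v^a_{i,l}$ is the increment of $\langle M^a\rangle/\Delta$, and $\beta_{i,l}$ is the average of $\beta$.
* $\bar v_i=d^{-1}\sum_lv_{i,l}$, and $\bar y_i$ is the supremum of $|y|$ on group $i$.
* $\underline t$ is the start of the group containing $t$.
* $\bar\beta$ and $\bar\ell$ are the averages of $\beta$ and $\ell$ over the *preceding* group, and are zero on the first group.
* $\bar V_j$ and $\bar c_j$ are the averages of $V$ and $c$ over block $j$.

Continuity of translations gives $\|\beta-\bar\beta\|_4+\|\ell-\bar\ell\|_2\to0$. In case (b), $\|\ell-\bar\ell\|_2=O_P(\Delta^{1/4})$.

The $\bar y_i$ are conditionally sub-Gaussian. Hence there are events $\Omega_n\subset\Omega_0$, with $\mathbb P(\Omega_0\setminus\Omega_n)\to0$, on which
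$$\max_i\bar y_i\le\lambda/2,\qquad \max_j\frac1k\sum_{i\in\text{block }j}\bar y_i^2\le C.\tag{5}$$

**An exact martingale.** Let $|u|\le\sqrt k$ and $w=u/k$. Define
$$\Pi_{i,m}=\prod_a\cos\big(\sqrt{2w_a}\,y^a_{i,a+m}\big)e^{w_av^a_{i,a+m}},\qquad 1+\epsilon_i=\frac1d\sum_m\Pi_{i,m}-\frac{2\sqrt\Delta}{d}\sum_{a,l}w_a\bar\beta_i^ay^a_{i,l}.$$
On each sampling interval, $\cos(\sqrt{2w_a}\,y^a)e^{w_a\langle y^a\rangle}$ is a bounded martingale starting at one. Its differential is $-\sqrt{2w_a}\sin(\sqrt{2w_a}\,y^a)e^{w_a\langle y^a\rangle}dy^a$. The factors of $\Pi_{i,m}$ use different intervals, so $\epsilon_i$ is a martingale difference.

On block $j$, let $E_j=\prod_i(1+\epsilon_i)$ and $E_t=\mathbb E[E_j\mid\mathcal F_t]$. This martingale is continuous and starts each block at one. Expanding the sine and the completed factors gives
$$\frac h{\sqrt\Delta}\,dE_t=E_{\underline t}\sum_a(-2u_ay_t^a+\psi_t^a)\,dM_t^a,\qquad|\psi_t|\le C\Big(\frac{|u|^2}k(1+\bar y_i^3)+|u|\sqrt\Delta\Big)\tag{6}$$
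on group $i$. Put $\tilde P_j=e^{-u\cdot\bar V_j}E_j$.

**Decomposition.** Let $A_t=e^{-u\cdot V_t}$, with block averages $\bar A_j$. On block $j$, put $\chi_t=(t_{j+1}-t)/h$ and
$$H_t=A_{t_j}+\int_{t_j}^t\chi_s\,dA_s=\frac1h\int_{t_j}^tA_s\,ds+\chi_tA_t .$$
Thus $H_t$ is a weighted average of values of $A$ in the block, and $H_{t_{j+1}}=\bar A_j$. The product rule for $(E-1)H$ gives $Z_n-G_n=R_1+\dots+R_5$, where
$$
\begin{aligned}
R_1&=\Delta^{-1/2}h\sum_j(P_j-\tilde P_j),\\
R_2&=\Delta^{-1/2}\Big\{h\sum_j(e^{-u\cdot\bar V_j}-\bar A_j)E_j-\int_{T_n}^TA_t\,dt\Big\},\\
R_3&=\Delta^{-1/2}h\int_0^{T_n}(E_t-1)\chi_t\,dA_t,\\
R_4&=\sum_a\int_0^{T_n}\big\{H_{t-}E_{\underline t}(-2u_ay_t^a+\psi_t^a)+2A_{t-}u_ay_t^a\big\}\,dM_t^a,\\
R_5&=\sum_a\int_0^{T_n}\chi_tE_{\underline t}A_t(2u_ay_t^a-\psi_t^a)(\ell_tu)^a\,dt .
\end{aligned}
$$
We also write $\hat A_t=P_j(u)$ on block $j$, and $\hat A_t=0$ after $T_n$.

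The first lemma removes the price jumps and the clipping.

**Lemma 1.** *Assume (1). Uniformly in $|u|\le\sqrt k$ in case (b), and uniformly on the compact set in case (a), we have $\max_j|P_j/\tilde P_j-1|=o_P(1)$ and*
$$|R_1|\le o_P(1)\max_j\tilde P_j\ \text{ in case (a)},\qquad |R_1|\le o_P(1)\,|u|\Big(h\sum_j\tilde P_j^2\Big)^{1/2}\ \text{ in case (b)}.$$
*Also $\max_j|\hat c_j-\bar c_j|=o_P(1)$.*

**Proof.** Work on $\Omega_n$ and write $x_{i,l}=y_{i,l}+\sqrt\Delta\beta_{i,l}+e_{i,l}$. The clipping gives
$$\sum_{i\in\text{block }j}|e_i|\le C\lambda U_j,\qquad U_j=\sum_{t_j<s\le t_{j+1}}\big(\Delta^{-1/2}|\xi_s|\wedge1\big).$$
For $|x|\le C\lambda$,
$$f(w,x)=1-\frac1d\sum_{a,l}w_a(x_l^a)^2+f_2(w,x),\qquad|\nabla_xf_2|\le C|w|^2\lambda^3 .$$
Hence
$$f(w,x_i)=f(w,y_i)-\frac{2\sqrt\Delta}d\sum_{a,l}w_a\beta^a_{i,l}y^a_{i,l}+O\big(|w|\lambda|e_i|+|w|\Delta+|w|^2\lambda^3\sqrt\Delta\big).$$
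Next, $e^{w\cdot\bar v_i}f(w,y_i)=d^{-1}\sum_m\Pi_{i,m}e^{-\vartheta_m}$, where $\vartheta_m=\sum_aw_a(v^a_{i,a+m}-\bar v_i^a)$. We have $\sum_m\vartheta_m=0$ and $\Pi_{i,m}=1+O(|w|\lambda^2)$. Deleting the factors $e^{-\vartheta_m}$ therefore costs $O(|w|^2\lambda^2\omega_i)$, where $\omega_i=\max_l|v_{i,l}-\bar v_i|$.

Both $f(w,x_i)$ and $e^{-w\cdot\bar v_i}(1+\epsilon_i)$ lie in $[1/2,2]$ for large $n$. It follows that $|\log(P_j/\tilde P_j)|\le C|u|(g_j+g_j')$, where $g_j'=\lambda^2U_j/k$ and $g_j$ is the block average of
$$\sqrt\Delta\,\bar y_i\max_l|\beta_{i,l}-\bar\beta_i|+\Delta+k^{-1/2}\lambda^3(\sqrt\Delta+\omega_i).$$
Since $V$ is a semimartingale, Doob's inequality gives $\sum_i\omega_i^2=O_P(1)$. Together with $\|\beta-\bar\beta\|_4\to0$, this yields $h\sum_jg_j^2=o_P(\Delta)$. In particular $\max_jg_j=o_P(k^{-1/2})$.

In both cases $\sum_jU_j\le\Delta^{-p/2}\sum_s|\xi_s|^p$. So $h\sum_jg_j'=o_P(\sqrt\Delta)$ and $\max_jg_j'=o_P(1)$, which settles case (a).

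In case (b), $\mathbb EU_j^2\le C(h\Delta^{-p/2}+h^2\Delta^{-p})\le Ch\Delta^{-p/2}$. Hence $h\sum_jg_j'^2=o_P(\Delta)$ and $\max_jg_j'=o_P(k^{-1/2})$. The Cauchy–Schwarz inequality gives the bound on $R_1$.

Finally, $\hat c_j-\bar c_j$ is an average of $dk$ martingale differences with bounded moments of all orders, plus $O(\lambda\sqrt\Delta+g_j')$. Burkholder's inequality and a union bound finish the proof. ∎

A bound holds *with overwhelming probability* (w.o.p.) on an event if it fails there with probability at most $Ce^{-\lambda^2/C}$. Polynomially many such bounds hold simultaneously.

For a local martingale $N$ starting at zero, with jumps bounded by $J$, Bernstein's inequality (Freedman, 1975; van de Geer, 1995) states that
$$\mathbb P\big(\sup_{t\le T}|N_t|\ge x,\ \langle N\rangle_T\le v\big)\le2e^{-x^2/\{2(v+Jx)\}} .$$
Take $J\ge\Delta$ and apply it with $v=4^iJ^2$, $i\ge0$. On $\{\langle N\rangle_T\le\Delta^{-C}\}$ we obtain, w.o.p.,
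$$\sup_{t\le T}|N_t|\le2\lambda\langle N\rangle_T^{1/2}+2\lambda^2J.\tag{7}$$

For an integer $m\ge0$, let
$$\Omega_{u,m}=\Omega_n\cap\{m\le\inf_{t\le T}u\cdot V_t<m+1\}.$$
When working on this event, we multiply $A$, $H$, $\hat A$, $P_j$, $\tilde P_j$, the $R_i$, $\sigma(u)$ and $\sigma_0(u)$ by $e^m$, and keep the same letters. Then $A\le1$, $\sigma\ge e^{-1}$ and $|u|\|A\|_2\le\sigma$.

The next lemma is the key estimate. Convexity limits how much $u\cdot V$ can fluctuate near its minimum. Itô's formula has been used in a related way to control discretization bias by Altmeyer (2019).

**Lemma 2.** *Let $|u|\le r_n$, in case (a) or (b). On $\Omega_{u,m}$ we have $dA=dN+\pi\,dt$, where $N$ is a local martingale with jumps bounded by $e$, and w.o.p.*
$$\langle N\rangle_T+\|\pi\|_1+\sum_{\mathcal J}\big(\operatorname{osc}_{\mathcal J}A^{1/2}\big)^2\le C\lambda^2\sigma.\tag{8}$$
*Here $\mathcal J$ runs over either the blocks or the groups.*

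**Proof.** Stop when $A$ first exceeds one. Call a jump size $z$ *admissible* at time $t$ if $A_{t-}e^{-u\cdot z}\le e$. Split $F_t=F_t'+F_t''$ into its admissible and inadmissible parts. Inadmissible sizes have $|u\cdot z|>1$, so they have finite activity.

No inadmissible jump occurs on $\Omega_{u,m}$. The indicator that none has occurred, multiplied by $\exp\int_0^tF_s''(\mathbb R^d)ds$, is a supermartingale. So w.o.p.
$$\int_0^TF_t''(\mathbb R^d)\,dt\le\lambda^2 .$$

Let $\mu-\nu$ be the compensated jump measure of $V$. For $\kappa\in\{1/2,1\}$, put
$$N^\kappa=-\kappa\int A_-^\kappa\,u\cdot dV^c+\big(A_-^\kappa(e^{-\kappa u\cdot z}-1)1_{\{z\text{ admissible}\}}\big)*(\mu-\nu).$$
Its jumps are bounded by $e$, and its bracket by $C(1+|u|)^2$. On $\Omega_{u,m}$, Itô's formula gives $dA^\kappa=dN^\kappa+\pi^\kappa dt$, where
$$\frac{\pi^\kappa}{A^\kappa}=\frac{\kappa^2}2u^\top\tilde cu-\kappa u\cdot\tilde\beta+\int\big(e^{-\kappa u\cdot z}-1+\kappa u\cdot z1_{\{|z|\le1\}}\big)F'(dz)+\kappa\int_{|z|\le1}u\cdot z\,F''(dz).$$
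Let $\varphi(x)=e^{-x}-1+x\ge0$, and define
$$\Psi=u^\top\tilde cu+\int_{|z|\le1}\varphi(u\cdot z)F'(dz),\qquad \Xi=\Gamma+|u|A\big(\Gamma+\sqrt{\Gamma F''(\mathbb R^d)}\big).$$
We have $\varphi(x/2)+(e^{-x/2}-1)^2\le C\varphi(x)$ for all $x$. Also $A(e^{-x}-1)^2\le C\varphi(x)$ when $A\le1$ and $Ae^{-x}\le e$. Consequently,
$$\pi^1\ge\tfrac12A\Psi-C\Xi,\qquad|\pi^1|+A^{1/2}|\pi^{1/2}|+\frac{d\langle N^\kappa\rangle}{dt}\le C(A\Psi+\Xi).\tag{9}$$

In both cases $\int A^2\Gamma\,dt\le C\|A\|_2^2$. In case (a) this holds because $A$ is bounded below, and in case (b) because $\Gamma$ is bounded. Cauchy–Schwarz then gives $\|\Xi\|_1\le C\lambda\sigma$. Since $A_T-A_0\le1$, (7) and (9) imply
$$\|A\Psi\|_1\le C\big\{\lambda\sigma+\lambda^2+\lambda(\|A\Psi\|_1+\lambda\sigma)^{1/2}\big\}.$$
Thus $\|A\Psi\|_1\le C\lambda^2\sigma$. This bounds the first two terms of (8), with $N=N^1$ and $\pi=\pi^1$.

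On a cell $\mathcal J$, let $\alpha$ and $o\le\alpha\le1$ be the supremum and the oscillation of $A^{1/2}$. Start from a point of maximum and move toward a point of minimum, counting left limits as values. Stop when the value is first at most $\alpha-o/2$. Until then $A^{1/2}\ge\alpha/2$, so (9) gives
$$\frac o2\le\operatorname{osc}_{\mathcal J}N^{1/2}+\frac C\alpha\int_{\mathcal J}(A\Psi+\Xi)\,dt .$$
Multiplying by $o$, we get
$$o^2\le C\zeta_{\mathcal J}+C\int_{\mathcal J}(A\Psi+\Xi)\,dt,\qquad\zeta_{\mathcal J}=(\operatorname{osc}_{\mathcal J}N^{1/2})^2\wedge1 .$$

Let $\zeta'_{\mathcal J}=1\wedge\int_{\mathcal J}d\langle N^{1/2}\rangle$. Stop when this bracket increment reaches one and apply Doob's inequality. Given the past of the cell, the mean of $\zeta_{\mathcal J}$ is then at most $C$ times that of $\zeta'_{\mathcal J}$.

By (7), a sum of adapted $[0,1]$-valued variables and the sum of their conditional means are w.o.p. within a factor two of each other, up to $C\lambda^2$. Applying this twice gives $\sum\zeta_{\mathcal J}\le C(\langle N^{1/2}\rangle_T+\lambda^2)$, and (8) follows. ∎

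**Lemma 3.** *Let $Q_n(u)=\int_0^Te^{-2u\cdot V_t}(1+|y_t|^2)dt$. Then $G_n$ has a smooth version and, uniformly in $u\in\mathbb R_+^d$,*
$$|G_n(u)|+|\nabla G_n(u)|\le O_P(1)(1+|u|)\sqrt{Q_n(u)\log(2+|u|)} .$$
*The same bound holds for $\Phi$, with $L(2u)$ in place of $Q_n(u)$.*

**Proof.** For $v,\alpha\in\mathbb N_0^d$, put $I_{v,\alpha}=\int_0^TV_{t-}^\alpha e^{-v\cdot V_{t-}}dS_t^n$, in multi-index notation. Its components have brackets at most $CK^{2|\alpha|}Q_n(v)$.

On $\Omega_n$ we have $Te^{-2K|v|}\le Q_n(v)\le C$, so $Q_n(v)$ lies in one of $C(1+|v|)$ dyadic ranges. Apply the exponential inequality for continuous martingales on each range. This shows that
$$|I_{v,\alpha}|\le xK^{|\alpha|}\sqrt{Q_n(v)\log(2+|v|+|\alpha|)}$$
fails on $\Omega_n$ with probability at most $C(1+|v|)(2+|v|+|\alpha|)^{-x^2/C}$. The sum of these probabilities over $v$ and $\alpha$ tends to zero as $x\to\infty$.

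For $u$ in the unit cube at $v$,
$$G_n(u)=-\sum_\alpha\frac{(v-u)^\alpha}{\alpha!}\,u\cdot I_{v,\alpha},\qquad Q_n(v)\le CQ_n(u).$$
The series converges almost surely, locally uniformly in $u$. Summing it and its derivative proves the claim.

For the limit, write $\Phi(u)=-\int_0^Te^{-u\cdot V_{t-}}u\cdot dS_t$. Here $S$ is, given $\mathcal F$, a continuous centered Gaussian martingale with $d\langle S^a,S^b\rangle=2(c^{ab})^2dt$. The same argument applies. ∎

**Lemma 4.** *Take $k$ as in Theorem 1. Uniformly in $|u|\le r_n$ in case (b), and on the compact set in case (a),*
$$|Z_n(u)-G_n(u)|+(1+|u|)\|\hat A-A\|_2\le o_P(1)\sigma_0(u)+O_P(\lambda^{-2})\sigma(u),\tag{10}$$
$$(1+|u|)\sqrt{Q_n(u)}\le O_P(1)\{\sigma_0(u)+\lambda^{-2}\sigma(u)\}.\tag{11}$$

**Proof.** The choices of $k$ and $r_n$ give
$$h/\sqrt\Delta\le C\lambda^{-4},\quad|u|^2/k\le\lambda^{-12},\quad|u|^2\sqrt\Delta\le\lambda^{-16},\quad(1+|u|)^2h\le C\lambda^{-20}.$$
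Fix $(u,m)$ and work w.o.p. on $\Omega_{u,m}$. By (5) and (6), $|\psi|\le C\min(\lambda^{-9},|u|\Delta^{1/4})$. Until $|E-1|$ reaches one, the bracket of $E$ on a block is at most $C|u|^2\lambda^2/k$. So (7) gives $\sup|E-1|\le C\lambda^{-4}$.

Let $o_j$ be the oscillation of $A^{1/2}$ on block $j$. Then $A$ oscillates there by at most $2o_j$. Moreover, the arithmetic and geometric means of $A$ on the block differ by at most $Co_j^2$. If $\log A$ oscillates by at most one, this follows from Taylor's formula. Otherwise $\sup A\le Co_j^2$ on the block.

*The terms $R_1,R_2,R_3$.* Lemma 1 and Jensen's inequality give $|R_1|\le o_P(1)\sigma_0$. By (8),
$$|R_2|\le C\lambda^{-4}\Big(1+\sum_jo_j^2\Big)\le C\lambda^{-2}\sigma .$$
In $R_3$, substitute $dA=dN+\pi\,dt$ and clip $E-1$ to $[-1,1]$, which changes nothing on our event. Then (7) and (8) give $|R_3|\le C\lambda^{-2}\sigma$.

*The term $R_4$.* Its integrand is at most $C|u|\lambda(o_j+\lambda^{-4}A)$ on block $j$. Its bracket is therefore at most
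$$C|u|^2\lambda^2\Big(h\sum_jo_j^2+\lambda^{-8}\|A\|_2^2\Big)\le C\lambda^{-6}\sigma^2 .$$
By (7), $|R_4|\le C\lambda^{-2}\sigma$.

*The term $R_5$.* The part containing $\psi$ is at most $C\lambda^{-9}|u|\|A\|_2\|\ell\|_2\le C\lambda^{-9}\sigma$. In the other part we make two replacements.

First replace $\ell$ by $\bar\ell$. In case (a) this costs $C\|y\|_2\|\ell-\bar\ell\|_2=o_P(1)$. In case (b) it costs $C|u|^2\lambda\|A\|_2\|\ell-\bar\ell\|_2\le O_P(\lambda^{-7})\sigma$.

Next replace $A_t$ by $A_{\underline t}$. By (8) for groups, this costs
$$C|u|^2\lambda\|\bar\ell\|_2(\Delta\lambda^2\sigma)^{1/2}\le C\lambda^{-14}\sigma .$$
On a sampling interval $(t',t'']$ we have
$$\int_{t'}^{t''}\chi_ty_t\,dt=\Delta^{-1/2}\int_{t'}^{t''}\Big(\int_t^{t''}\chi_s\,ds\Big)dM_t .\tag{12}$$
So what remains is the terminal value of a continuous martingale with bracket at most $C|u|^4\Delta\|\bar\ell\|_2^2\le C\lambda^{-32}$. By (7), it is at most $C\lambda^{-2}\sigma$.

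*The other bounds.* Lemma 1 gives
$$\|\hat A-A\|_2^2\le o_P(1)\|A\|_2^2+Ch\Big(1+\sum_jo_j^2\Big).$$
By (5),
$$\int_0^T A^2|y|^2dt\le Ch\sum_j\sup_{\text{block }j}A^2\le C\|A\|_2^2+Ch\sum_jo_j^2 .$$
With (8), these prove (10) and (11) for the given $(u,m)$.

*Uniformity.* The $o_P$ and $O_P$ factors above do not depend on $(u,m)$. There are polynomially many pairs with $u\in\Delta\mathbb N_0^d$, $|u|\le r_n$ and $m\le Kr_n$. So the bounds hold simultaneously on this grid.

On $\Omega_n$ we have $|\nabla_u\log P_j|\le C\lambda^2$ and $|\nabla_u\log A_t|\le K$, while Lemma 3 controls $\nabla G_n$. Moving $u$ by $O(\Delta)$ therefore changes the left side of (10) by $O_P(\lambda^2\sqrt\Delta)\sigma(u)$. It changes $\sigma$, $\sigma_0$ and $Q_n$ by bounded factors. ∎

**Proof of Theorem 1.** (i) The process $S^n$ is the normalized error of the realized variances of $M$. Since $c$ is bounded, $S^n$ converges stably to the process $S$ of Lemma 3 (Jacod and Protter, 2012, Theorem 5.4.2). Approximating the bounded left-continuous integrands by step processes gives stable finite-dimensional convergence of $G_n$ to $\Phi$.

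Lemma 3 gives tightness on compact sets, and (10) transfers the convergence to $Z_n$. Consistency of $\hat\Sigma_n$ follows from (10), the last assertion of Lemma 1, and the $L^1(dt)$ convergence of the block averages of $c$.

(ii) Since $\sigma_0\le C\sigma$, Lemmas 3 and 4 give (2). Lemma 3 gives the same bound for $\Phi$ on all of $\mathbb R_+^d$. On $\{|u|\ge\rho\}$, both sides of (4) are therefore at most
$$O_P(1)\sup_{x\ge\rho}\frac{\sqrt{\log(2+x)}}{q(x)},$$
with a factor that does not depend on $\rho$. This tends to zero as $\rho\to\infty$. On $\{|u|\le\rho\}$, part (i) applies, because $\sigma$ is positive, continuous and $\mathcal F$-measurable. This proves (4).

(iii) Take $c$ diagonal, $\omega=\pi/(2T)$ and
$$V_t=(2-\cos\omega t,\ 2-\sin\omega t,\ 1,\dots,1).$$
For $u=\rho(\cos\phi,\sin\phi,0,\dots,0)$, the function $e^{-u\cdot V_t}$ is proportional to $e^{\rho\cos(\omega t-\phi)}$. This is a peak of width $\rho^{-1/2}$ with Gaussian decay. Hence
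$$\Sigma(u,u)\asymp\sigma(u)^2\asymp\rho^{3/2}L^*(u)^2 .$$

Take $\lfloor\rho^{1/4}\rfloor$ equally spaced angles in $[0,\pi/2]$. The pairwise correlations of the corresponding variables $\Phi(u)$ tend to zero uniformly. By Sudakov's inequality and Gaussian concentration, the largest $\Phi(u)/\sigma(u)$ exceeds $\sqrt{\log\rho}/C$ with probability tending to one.

If (3) fails, the right side of (4) thus almost surely does not vanish at infinity. The left side lies in the closed subspace of functions that do, so (4) fails. ∎

**Proof of Corollary 1.** Put $\rho=2+|u|$. We first show that, for an almost surely finite $C'$ and all $u$,
$$L^*(u)\le C'(\rho\log\rho)^2L(u).\tag{13}$$
Each $V^a$ is the sum of a Lipschitz process, an increasing process, finitely many downward jumps, and a martingale $N$ with no downward jumps and $d\langle N\rangle\le C\,dt$. For $x>0$, the process $\exp(-xN_t-Cx^2t)$ is a supermartingale.

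By the Borel–Cantelli lemma, $N$ falls by at most $\sqrt\delta\log(1/\delta)$ across every sufficiently short dyadic interval of length $\delta$. Decomposing a general interval into dyadic ones gives
$$V_s^a\le V_t^a+C\sqrt\delta\log(1/\delta),\qquad t-\delta\le s\le t,$$
for small $\delta$, provided that $[t-\delta,t]\subset[0,T]$ contains no downward jump.

Let $\tau'$ be $0$ or one of the downward jump times. By Doob's inequality, $V$ oscillates by more than $\sqrt\delta\log(1/\delta)$ on $[\tau',\tau'+\delta]$ with probability at most $C/\log^2\delta$. This is summable over dyadic $\delta$. So the oscillation is almost surely $O(\sqrt\delta\log(1/\delta))$.

Take $\delta=(\rho\log\rho)^{-2}$, and choose $t$ at which $u\cdot V$ is within one of its infimum. For large $\rho$, one of the two bounds provides an interval of length $\delta$ on which $u\cdot V\le\inf u\cdot V+C$. This proves (13), which is trivial for bounded $\rho$.

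Applied at $2u$, (13) gives $\sigma\le O_P(\lambda)\sigma_0$ on $|u|\le r_n$. The right sides of (10) and (11) are then $o_P(1)\sigma_0$ and $O_P(1)\sigma_0$. Hence $\hat\sigma_n/\sigma_0\to1$ uniformly, and the proof of Theorem 1(ii) works with $\sigma_0$. The last assertion follows from
$$\sigma_0/L\le\rho\sqrt{L^*/L}\le\sqrt{C'}\rho^2\log\rho.\qquad∎$$

**The path near its minimum.** From now on Assumptions 1–3 hold, $\rho=\rho_n$ and $Y=\theta\cdot V$. Continue $Y$ after $T\wedge\tau$ by an independent Brownian motion with drift $1/2$. Then $d\langle Y\rangle_t=\gamma_tdt$ with $1/C\le\gamma\le C$.

A Girsanov change with a bounded integrand on $[0,T\wedge\tau]$ gives a measure $\mathbb Q\sim\mathbb P$ under which $Y-\langle Y\rangle/2$ is a local martingale. Let $I=\min_{t\ge0}Y_t$ and $D=Y-I$. The minimum is attained at a unique time $t^*$, and almost surely $t^*\notin\{0,T\wedge\tau\}$.

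We use three known facts under $\mathbb Q$. The first two are Doob's maximal identity and the initial enlargement formula of Nikeghbali and Yor (2006), applied to the local martingale $e^{Y_0-Y}$. The third is the path decomposition of Williams (1974).

* **(F1)** Given $\mathcal F_t$, the variable $Y_t-\inf_{s\ge t}Y_s$ is standard exponential.
* **(F2)** Let $(\mathcal G_t)$ be the filtration enlarged at time zero by $I$. If $N$ is a continuous $(\mathcal F_t)$-local martingale, then $N-\int\eta\,d\langle N,Y\rangle$ is a $(\mathcal G_t)$-local martingale. Here $\eta=-1$ before $t^*$, and $\eta=(e^D-1)^{-1}=D^{-1}+O(1)$ after $t^*$.
* **(F3)** In the clock $\langle Y\rangle$, the path $D$ seen from $t^*$, in either direction, is a diffusion started at zero with unit variance and drift $\frac12\coth(x/2)$. The backward one is stopped at a last passage time.

Since $1/x\le\frac12\coth(x/2)\le1/x+1/2$, each of these diffusions lies between $\mathcal R_s$ and $\mathcal R_s+s/2$, for a three-dimensional Bessel process $\mathcal R$. Put $D_s^n=\rho D_{t^*+s/\rho^2}$. By scaling and the almost sure growth of $\mathcal R$ at zero and at infinity,
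$$D^n\text{ is tight in the local uniform topology},\qquad\sup_{s\ne0}\frac{|s|^{3/5}\wedge|s|^{2/5}}{D_s^n}=O_P(1).\tag{14}$$

It is enough to argue on $\Omega^*=\Omega_0\cap\{t^*<T\}$. Indeed, on $\Omega_0$, (F1) gives
$$\mathbb Q(\Omega^*\mid\mathcal F_T)=1-\exp\big(\min_{[0,T]}Y-Y_T\big).$$
This is positive almost surely. The reason is that $Y$ on $[T-\delta,T]$, rescaled, converges in law as $\delta\to0$ to a positive multiple of a Brownian motion, which does not end at its minimum.

Thus, on $\mathcal F_T$, the measure $\mathbb P(\cdot\cap\Omega_0)$ is absolutely continuous with respect to $\mathbb Q(\cdot\cap\Omega^*)$. Tightness and stable convergence of $\mathcal F_T$-measurable variables pass from the second measure to the first. In particular, (14) also holds under $\mathbb P$ for the path on $[0,T]$ and its minimum there.

We now normalize by $e^{\rho I}$ in place of $e^m$, so that $A=e^{-\rho D}$. Put $A_t^\circ=A_{t_j}$ on block $j$. In the next lemma, integrals run over $[0,T_n]$.

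**Lemma 5.** *Let $\rho^2h\le1$. For $t$ in block $j$, let $\phi_t$ be $\mathcal F_{t_{j+1}}$-measurable with $\mathbb E[\phi_t^{12}\mid\mathcal F_{t_j}]\le\delta^{12}$. Then*
$$\rho^2\int A^\circ|\phi|^\kappa dt=O_P(\delta^\kappa),\qquad\kappa=1,2,3 .$$
*If moreover $\phi$ is predictable, and $N$ is a continuous $\mathbb P$-local martingale with $d\langle N\rangle\le C\,dt$, then $\rho\int A^\circ\phi\,dN=O_P(\delta)$.*

**Proof.** Let $I_t=\min_{s\le t}Y_s$. By (F1),
$$\mathcal M_t:=\mathbb E_{\mathbb Q}[e^{\rho I}\mid\mathcal F_t]=e^{\rho I_t}\Big(1-\frac\rho{1+\rho}e^{-(Y_t-I_t)}\Big).$$
The factor in parentheses is at least $1/(1+\rho)$ and is 1-Lipschitz in $Y_t-I_t$. Therefore
$$\mathcal M_{t_{j+1}}\le\mathcal M_{t_j}\big\{1+(1+\rho)\operatorname{osc}_{\text{block }j}Y\big\}.$$
Apply Cauchy–Schwarz twice, once for this factor and once for the Girsanov density on the block. This gives
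$$\mathbb E_{\mathbb Q}[A_{t_j}|\phi_t|^\kappa]\le C\delta^\kappa\,\mathbb E_{\mathbb Q}A_{t_j}.$$
Group the times $t_j$ into intervals of length $\rho^{-2}$ in the clock $\langle Y\rangle$, measured from $t^*$. By (F3),
$$\rho^2h\sum_j\mathbb E_{\mathbb Q}A_{t_j}\le C\sum_{i\ge0}\mathbb E\sup_{i\le s\le i+1}e^{-\mathcal R_s}\le C\sum_{i\ge0}(1+i)^{-3/2}.$$
This proves the first claim.

By Girsanov's theorem and (F2), $N$ is a $(\mathcal G_t)$-local martingale under $\mathbb Q$ plus a drift with density $O(1+1/D)$. The martingale part of $\rho\int A^\circ\phi\,dN$ has bracket $O_P(\delta^2)$, so Lenglart's inequality applies. The drift part is at most
$$C\Big(\rho^2\int A^\circ|\phi|^3dt\Big)^{1/3}\Big(\rho^2\int A^\circ\big(1+(\rho D)^{-1}\big)^{3/2}dt\Big)^{2/3}.\tag{15}$$
The last factor is $O_P(1)$ by (14), since $|s|^{-9/10}$ is integrable at zero. ∎

**Proof of Theorem 2.** Put $\varsigma_t=2\sum_{a,b}\theta_a\theta_b(c_t^{ab})^2$. After normalization,
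$$\Sigma(u_n,u_n)=\rho^2\int_0^TA_t^2\varsigma_t\,dt,\qquad \rho^2L(u_n)=\rho^2\int_0^TA_t\,dt .$$
By (14), both are bounded and bounded away from zero in probability on $\Omega^*$. It suffices to show that the $R_i$ and $\hat\Sigma_n-\Sigma$ are $o_P(1)$, and that $G_n/\sqrt\Sigma$ has the stated limit.

*Step 1: remainders.* Note that $\rho^2h\to0$. Given the past of a block, the following variables have the indicated order in every $L^\kappa$ norm:
$$y=O(1),\quad \psi=O\Big(\frac{\rho^2}k\Big),\quad E-1=O\Big(\frac\rho{\sqrt k}\Big),\quad \frac A{A^\circ}-1,\ \frac H{A^\circ}-1=O(\rho\sqrt h).$$
For $E$ this follows from (6), by Burkholder's and Gronwall's inequalities. For $A$ and $H$ it follows from the sub-Gaussian increments of $Y$. By Taylor's formula, the arithmetic and geometric block means of $A/A^\circ$ differ by $O(\rho^2h)$ in the same sense.

Lemmas 1 and 5, with $dA=-\rho A\,dY+\frac12\rho^2A\gamma\,dt$, now give
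$$R_1=o_P(1),\qquad |R_2|+|R_3|=O_P(h/\sqrt\Delta),\qquad R_4=O_P(\rho\sqrt h+\rho/\sqrt k).$$
In $R_5$, the part containing $\psi$ is $O_P(\rho/k)$. Replacing $\ell_t$ by $\ell_{\underline t}$ costs $o_P(1)$, by uniform continuity. Replacing $A_t$ by $A_{\underline t}$ costs $O_P(\rho\sqrt\Delta)$. By (12) and Lemma 5, the rest is also $O_P(\rho\sqrt\Delta)$.

The same lemmas give $\rho\|\hat A-A\|_2=o_P(1)$. Since $c$ is continuous, Lemma 1 then yields $\hat\Sigma_n-\Sigma=o_P(1)$.

*Step 2: the drift of the leading term.* Let $t'$ denote the start of the sampling interval containing $t$. Doob's inequality over the sampling intervals gives
$$\sup_{s\le T_n}\Big|\int_0^sy_t\,dt\Big|+\sup_{s\le T_n}\Big|\int_0^s\Big(y_t^ay_t^b-\frac1\Delta\int_{t'}^tc^{ab}_r\,dr\Big)dt\Big|=O_P(\sqrt\Delta)=o_P(\rho^{-2}).\tag{16}$$
Let $\tilde S$ and $\tilde Y$ be the $(\mathcal G_t)$-martingale parts of $\theta\cdot S^n$ and $Y$ under $\mathbb Q$. In $G_n=-\rho\int A\,\theta\cdot dS^n$, drift densities of size $O(|y|)$ contribute $O_P(1/\rho)$, by Lemma 5. By (F2), the remaining drift is
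$$-2\int_0^\infty\frac{e^{-D_s^n}}{D_s^n}\sum_a\theta_a\big[y^a(\ell\theta)^a\big]_{t^*+s/\rho^2}\,ds .$$

By (14) and Hölder's inequality as in (15), the part with $s\notin[1/J,J]$ is small in probability for large $J$, uniformly in $n$. On $[1/J,J]$, the factor multiplying the rescaled $y$ is tight in the uniform topology. The rescaled $y$ is bounded in $L^1$ by (5), and its primitive tends to zero uniformly by (16). Approximating the factor by step functions shows that this part tends to zero as well. Hence
$$G_n=-\rho\int A\,d\tilde S+o_P(1).$$

*Step 3: a local limit.* We zoom in at the minimum, as Asmussen, Glynn and Pitman (1995) do for Brownian motion. Fix $J$ and let $T_J=\inf\{t:D_t\le J/\rho\}$. This is a $(\mathcal G_t)$-stopping time, and $\rho^2(t^*-T_J)=O_P(1)$ by (14). Define
$$(B_s^n,W_s^n)=\rho\big\{(\tilde Y,\tilde S)_{T_J+s/\rho^2}-(\tilde Y,\tilde S)_{T_J}\big\}.$$
By (5), (16) and the continuity of the coefficients at $t^*$, the bracket matrix at time $s$ converges in probability to $s\operatorname{diag}(\gamma_{t^*},\varsigma_{t^*})$. This gives tightness.

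To identify the limit, consider a finite linear combination of values of $B^n$ and $W^n$. It is the terminal value of a continuous $(\mathcal G_t)$-local martingale $U^n$. Its bracket is carried by intervals shrinking to $t^*$, and $\langle U^n\rangle_\infty$ converges in probability to a bounded variable $\mathcal V$. We may stop $U^n$ so that its bracket is bounded.

Then $\mathcal E^n=\exp(iU^n+\langle U^n\rangle/2)$ is a bounded continuous martingale. For a bounded variable $\zeta$, let $\zeta^c$ be the continuous part of the martingale $\mathbb E_{\mathbb Q}[\zeta\mid\mathcal G_t]$. The Kunita–Watanabe inequality and the continuity of $\langle\zeta^c\rangle$ give
$$\mathbb E_{\mathbb Q}[\zeta(\mathcal E_\infty^n-1)]=\mathbb E_{\mathbb Q}\langle\zeta^c,\mathcal E^n\rangle_\infty\to0 .$$
Replacing $\zeta$ by $\zeta e^{-\mathcal V/2}$ yields $\mathbb E_{\mathbb Q}[\zeta e^{iU^n_\infty}]\to\mathbb E_{\mathbb Q}[\zeta e^{-\mathcal V/2}]$. Thus
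$$(B^n,W^n)\xrightarrow{\mathcal S}(\sqrt{\gamma_{t^*}}\,B,\sqrt{\varsigma_{t^*}}\,W),$$
where $B$ and $W$ are independent Brownian motions, independent of $\mathcal G_\infty$.

The process $\rho D_{T_J+s/\rho^2}$ is tight by (14). The same bound makes its reciprocal uniformly integrable in $s$ near the zero of the process. By (F2), any joint limit $D'$ equals $J+\sqrt{\gamma_{t^*}}B$ up to its first zero $s^*$. Afterwards it is positive and solves
$$D'_s=\sqrt{\gamma_{t^*}}(B_s-B_{s^*})+\gamma_{t^*}\int_{s^*}^s\frac{dr}{D'_r}.$$
The solution is unique because $1/x$ is decreasing. So $D'$ is a function of $(B,\gamma_{t^*})$, and $W$ is independent of $(D',\mathcal G_\infty)$.

*Step 4: conclusion.* Restrict $\rho\int A\,d\tilde S$ and $\Sigma$ to the window $[T_J,T_J+J'/\rho^2]$. By step function approximation and Lenglart's inequality, they converge jointly and stably to
$$\sqrt{\varsigma_{t^*}}\int_0^{J'}e^{-D'_s}\,dW_s\qquad\text{and}\qquad\varsigma_{t^*}\int_0^{J'}e^{-2D'_s}\,ds .$$
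On $\Omega^*$, the first divided by the square root of the second is standard normal, given $\mathcal G_\infty$.

Outside the window, the bracket and $\Sigma$ each contribute at most
$$C\sup_{\text{outside}}A\cdot\rho^2\int_0^T A(1+|y|^2)\,dt=O_P(1)\sup_{\text{outside}}A .$$
Before the window $A\le e^{-J}$. After it, $A$ is small in probability for large $J'$, by (14). Let $J'\to\infty$ and then $J\to\infty$, and return from $\Omega^*$ to $\mathbb P$ as explained above. ∎

**Proof of Theorem 3.** We may assume $\theta_1>0$. Divide $[0,T]$ into cells of length $\delta=T/\lceil\rho^2\rceil$. Let $\mathcal J$ be the first cell that has the minimizer of $Y$ over this grid as an endpoint. Let $\Lambda$ be the symmetric tent function on $\mathcal J$ with height $\sqrt\delta/2$.

The cell $\mathcal J$ depends only on the grid values of $B$. By Lévy's construction,
$$B^1=B^\circ+\zeta\Lambda,$$
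where $\zeta$ is standard normal and independent of $(B^\circ,B^2,\dots,B^d)$. Holding the latter fixed, write $L_\zeta$ for $L(u_n)$. Put $\alpha=\alpha_0\min(1,\rho^2\sqrt\Delta)$.

Given $B$, the returns are independent centered Gaussian variables. Replacing $\zeta$ by $\zeta+\alpha$ changes at most $\delta/\Delta+2$ of their variances, each by a factor in $[1,e^{\alpha\sqrt\delta}]$. The Kullback–Leibler divergence between the two laws of the data is therefore at most
$$C\alpha^2\delta(\delta/\Delta+2)\le C\alpha_0^2 .$$
Choose $\alpha_0\le1$ so small that these laws are within $1/8$ in total variation, and likewise $N(0,1)$ and $N(\alpha,1)$.

Now apply (14) to the minimum over $[0,T]$. At the grid point nearest to $t^*$ we have $\rho D=O_P(1)$, and hence also at the grid minimizer. By the lower envelope in (14), $\mathcal J$ lies within $O_P(\rho^{-2})$ of $t^*$. Tightness then gives $\sup_{\mathcal J}\rho D=O_P(1)$. Also $L_\zeta=O_P(\rho^{-2})e^{-\rho I}$.

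The shift lowers $Y$ nowhere. On the middle half of $\mathcal J$, it raises $\rho Y$ by at least $\alpha\min_tV_t^1/C$. So there is $\epsilon_1>0$ such that, for large $n$ and with probability at least $3/4$,
$$L_{\zeta+\alpha}\le(1-2\epsilon_1\alpha)L_\zeta.\tag{17}$$

For an estimator $\tilde L$, consider
$$\mathcal A=\{|\tilde L/L_\zeta-1|<\epsilon_1\alpha\},\qquad\mathcal A'=\{|\tilde L/L_{\zeta+\alpha}-1|<\epsilon_1\alpha\}.$$
The two total variation bounds give $\mathbb P(\mathcal A')\ge\mathbb P(\mathcal A)-1/4$. The events are disjoint when (17) holds, so $\mathbb P(\mathcal A)+\mathbb P(\mathcal A')\le5/4$. Hence $\mathbb P(\mathcal A)\le3/4$, which proves the theorem with $\epsilon=\epsilon_1\alpha_0$. ∎
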